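# How Many Latent Modes Does Few-Step Flow Matching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the Gaussian latent of flow matching (FM) by a mixture of Gaussians (MoG) has been observed to improve few-step generation. We determine, up to logarithmic factors, how many modes such a latent needs in the worst case. In our model, the data are bounded and have intrinsic dimension $k$, and an arbitrary sampler evaluates a velocity field with inverse-polynomial excess loss. For every budget of $N$ evaluations between $\mathrm{polylog}(d)$ and $\sqrt k/\mathrm{polylog}(d)$, we prove that $\exp(\tilde\Theta(k/N))$ modes are necessary and sufficient for a small constant Wasserstein error. The upper bound uses a random, data-independent latent and a bisection sampler. The lower bound allows arbitrary means and covariances fitted to polynomially many samples, mini-batch and class-conditional optimal transport (OT) with polynomial batch sizes and inverse class weights, and polynomially many parallel evaluations per step. In particular, latents with at most $e^{\sqrt k}$ modes need $\tilde\Omega(\sqrt k)$ sequential steps. We do not bound the cost of learning the field.

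**Keywords:** Flow Matching · Mixtures of Gaussians · Query Complexity

## 1 Introduction

FM models [1, 2] turn latent samples into data by repeatedly evaluating a learned velocity field. Their inference cost is the number of function evaluations (NFE). Ding et al. [3] proposed Parsimonious Flow Matching (PFM), which fits a MoG latent to the data, and reported better images at equal NFE. Their theory concerns gradient descent for affine fields and does not bound the NFE.

Existing sampling theory does not say what such a latent can achieve. For the Gaussian latent, Xun and Price [4] proved that $\tilde\Omega(\sqrt d)$ evaluations are necessary, and left non-Gaussian latents and other couplings open. The guarantee of Zhou et al. [5] covers some MoG latents, but is polynomial in $d$. This leaves two questions:

(Q1) Can a MoG latent reduce the NFE by a polynomial factor on general data?

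(Q2) How many modes does a given reduction require?

**Contributions.** We answer both for bounded data of intrinsic dimension $k$, given a field with inverse-polynomial excess loss.

- *Algorithm* (§3): For every $J\le k$, a latent with $\exp(\tilde O(k/J))$ modes allows sampling with $\tilde O(J)$ evaluations (Theorem 1).
- *Theory* (§4): With polynomial training sets and polynomially bounded couplings, every latent with $C$ modes needs $\tilde\Omega(\min\{\sqrt k,\ k/\log(2C)\})$ sequential rounds in the worst case (Theorem 2).
- *Trade-off* (§4.3): The bounds match up to logarithmic factors for budgets up to nearly $\sqrt k$. In this range the optimal product $\mathrm{NFE}\times\log C$ is $\tilde\Theta(k)$ (Corollary 1).

## 2 Preliminary

### 2.1 Basics of Flow Matching

Let $q_0=\sum_{c=1}^C\pi_c\mathcal N(\mu_c,\Sigma_c)$ be the latent and $q_1$ the data distribution on $\mathbb R^d$. Given a coupling of $(x_0,x_1)$, put $x_t=(1-t)x_0+tx_1$. The FM loss is minimized by

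$$u_t(x)=\mathbb E[x_1-x_0\mid x_t=x]=\frac{\mathbb E[x_1\mid x_t=x]-x}{1-t}.\tag{1}$$

A measurable field $v$ is *$\eta$-accurate* if

$$\int_0^1\mathbb E\|v_t(x_t)-u_t(x_t)\|^2dt\le\eta\,\big(1+\mathbb E\|x_1-x_0\|^2\big).\tag{2}$$

The left side is the excess FM loss, and $\mathbb E\|x_1-x_0\|^2$ is the loss of the zero field. A *sampler* is any randomized algorithm that evaluates $v$ at points and times of its choice.

### 2.2 Data and Couplings

For $1\le k\le d$, let $\mathcal P_{d,k}$ contain the distributions on the unit ball whose support is covered by $(3/r)^k$ balls of radius $r$, for every $r\in(0,1]$. It includes all distributions on the unit ball of a $k$-dimensional subspace.

A *$B$-bounded coupling rule* is a function $\omega$ with values in $[0,B]$ such that, for every $q_1$,

$$q(dx_0,dx_1)=\sum_c\pi_c\,\mathbb E\big[\omega(c,x_0,x_1,X^2,\dots,X^B)\big]\,\mathcal N(\mu_c,\Sigma_c)(dx_0)\,q_1(dx_1)\tag{3}$$

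is a probability measure, where the $X^i\sim q_1$ are independent. Independent coupling has $B=1$. Mini-batch OT with batch size $B$ is $B$-bounded: take $\omega$ to be $B$ times the conditional probability that $x_0$ is matched to $x_1$. Its class-conditional version [3] with batch size $B_0$ is $\lceil B_0/\min_c\pi_c\rceil$-bounded.

Throughout, $K,K_0,K_1$ denote sufficiently large absolute constants.

## 3 Trading Modes for Evaluations

### 3.1 The Latent

The latent is a union of distant sub-mixtures, called *gadgets*. Near one gadget, the velocity reveals the denoiser for that gadget's noise.

Fix $1\le J\le k$ and $\varepsilon\in(0,\frac12)$. Set $\sigma=(\varepsilon/d)^{K_0}$, $\delta=\sigma^2$ and $k'=\min\{d,4k\}$. In a Haar-random basis, split the first $k'$ coordinates into $J$ nonempty blocks of size at most $p=\lceil k'/J\rceil$. Let $\Sigma_j$ be diagonal, with entries $\sigma^2$ on blocks $1,\dots,j-1$ and $\delta^{-2}$ elsewhere. Obtain $\Sigma_j'$ from $\Sigma_j$ by putting $\delta^6$ on block $j$. Let $n=\lceil\delta^{-Kp}\rceil$ and $L=\lceil50\log(1/\delta)\rceil$.

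**Buckets.** A bucket for stage $j$ consists of a uniform random sign and the measure

$$\frac2{\pi M}\sum_{i=0}^{n-1}\frac{\mathcal N(z_i,\Sigma'_j)}{\max\{i+o_i,\ \delta/M\}}.$$

Here $(o_i,\zeta_i)$ is the fractional part of $A+iA'$, where $A,A'$ are independent and uniform in a unit cube with one more coordinate than block $j$. The center $z_i=\sqrt{\delta^{-2}-\delta^6}\,\Phi^{-1}(\zeta_i)$ is supported on block $j$, and $\Phi$ is the normal distribution function. The pairs $(o_i,z_i)$ are pairwise independent, and $z_i\sim\mathcal N(0,\Sigma_j-\Sigma'_j)$.

**Sketches.** A sketch places $M$ independent buckets in the $M$ equal subintervals of $[0,1)$. For a dyadic interval $I$ of depth at most $L$, let $\kappa_{I,\pm}$ be the sum of its buckets with sign $\pm$. Each stage has $r$ independent sketches.

**Gadgets.** For stage $j$, let $\kappa_0=\mathcal N(0,\Sigma_j)$ and $\kappa_1=\mathcal N(e/\delta,\Sigma_j)$, with $e$ a uniform unit vector in block $j$. The gadgets of this stage are $\kappa_0$ and

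$$\ell\kappa_0+\kappa,\qquad \ell\in\{1,2\},\quad\kappa\in\{\kappa_1,\ \kappa_{I,\pm},\ \kappa_{I,\pm}+\kappa_1\}.$$

There is one final gadget, $\mathcal N(0,\Sigma_{J+1})$. We normalize the gadgets, translate them to equally spaced points on a line, and mix them uniformly to obtain $q_0$.

Call a quantity *polynomial* if it is at most a fixed power of $1/\delta$. We choose $M$ (a power of two), $r$, the spacing and $1/\eta$, in this order, to be sufficiently large and polynomial. Thus polynomially many real numbers specify $q_0$.

### 3.2 The Sampler

Draw $t$ uniformly from $[\frac13,\frac12]$ and put $X=\frac t{1-t}x_1$, so that $x_t/(1-t)=X+x_0$. Let $f_j$ be the density of $X+\mathcal N(0,\Sigma_j)$. At a point $Y$ in stage $j$, define

$$a(\kappa)=\frac{\mathbb E_X[\kappa(Y-X)]}{f_j(Y)},\qquad b(\kappa)=\frac{\mathbb E_X[X\kappa(Y-X)]}{f_j(Y)},\qquad\bar x=b(\kappa_0).$$

The denoiser of the gadget $\ell\kappa_0+\kappa$, minus $\bar x$, equals

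$$\Delta_\ell(\kappa)=\frac{b(\kappa)-a(\kappa)\bar x}{\ell+a(\kappa)}.\tag{4}$$

Unless $\Delta_1(\kappa_1)$ is tiny, eight evaluations therefore estimate (see §B.2)

$$Z(I)=a(\kappa_{I,+})-a(\kappa_{I,-}),\qquad V(I)=b(\kappa_{I,+})-b(\kappa_{I,-}).$$

Start from $Y\sim\mathcal N(0,\Sigma_1)$. For $j=1,\dots,J$, do the following with the estimated values.

1. If $\|\Delta_1(\kappa_1)\|\le\delta^{11}$, set $\hat x=\bar x$.
2. Otherwise pick a sketch uniformly. Starting from $[0,1)$, move $L$ times to the half with larger $|Z|$. Set $\hat x=V(I)/Z(I)$ for the last interval $I$.
3. Replace block $j$ of $Y$ by block $j$ of $\hat x+\mathcal N(0,\sigma^2I)$.

Finally, denoise $Y$ with the final gadget, multiply by $(1-t)/t$, and project onto the unit ball.

The weights $1/i$ make $Z$ close to a Cauchy process whose jumps are marked by posterior samples. Bisection isolates one jump.

**Lemma 1.** *Let $(t_i,x_i,U_i)$ be a Poisson process with intensity $dt\,\frac{dx}{\pi x^2}\,\nu(dU)$, where $t\in[0,1)$, $x\in\mathbb R$ and $\nu$ is a probability measure. Let $\|D(U)\|\le1$. Define $Z(I)=\sum_{t_i\in I}x_i$ and $V(I)=\sum_{t_i\in I}x_iD(U_i)$ by symmetric summation. Let $I$ result from $L$ bisections, and let $U^*$ mark its largest jump in absolute value. Then $U^*\sim\nu$. With probability $1-O(\delta)$, this jump and $Z(I)$ have absolute value at least $2^{-L}$, and $\|V(I)/Z(I)-D(U^*)\|\le2\delta$.*

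**Theorem 1 (Modes That Suffice).** *The latent above satisfies*

$$\log C=O\big((k/J)\log(d/\varepsilon)\big),$$

*and the sampler makes $O(J\log(d/\varepsilon))$ evaluations. There is $\eta=(\varepsilon/d)^{O(1)}$ such that, for each $q_1\in\mathcal P_{d,k}$, the following holds with probability at least $1-\varepsilon$ over the latent. For every $\eta$-accurate field of the independent coupling, the output law is within $\varepsilon$ of $q_1$ in $\mathcal W_2$.*

All covariance eigenvalues lie in $[\delta^6,\delta^{-2}]$, so the gain does not come from exponentially thin modes.

## 4 Theoretical Analysis of Arbitrary MoG Latents

### 4.1 Problem Setup

A *method* receives $n_0\ge1$ independent data samples. Using any amount of computation and randomness, it chooses a latent with at most $C$ modes, a $B$-bounded coupling rule, and a sampler. The sampler runs for $N\ge1$ rounds with at most $P$ evaluations in each.

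**Theorem 2 (Modes That Are Necessary).** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $k\le d$, $\eta\in(0,1)$ and $\Lambda=\lceil20\log(2kn_0BP/\eta)\rceil$. Suppose that*

$$N\le c_0\min\Big\{\frac{\sqrt k}{\Lambda^{3/2}},\ \frac k{\log(2C)}\Big\}.\tag{5}$$

*For every method there is a distribution $q_1$ on the unit ball of $\mathbb R^k\subseteq\mathbb R^d$ such that, with probability at least $\frac12$ over the training set and the method's choices, some $\eta$-accurate field makes the output law at least $\varepsilon_0$ away from $q_1$ in $\mathcal W_2$.*

### 4.2 The Hard Distribution

The notation of this construction is independent of §3. Fix a small absolute constant $\alpha$, and set

$$\beta=\alpha^{3/2},\quad n=\lceil N\Lambda/\beta\rceil,\quad h=\alpha/n,\quad\Delta=\beta k/n^2,$$
$$\Gamma=\log(2C)+3n+\Lambda,\qquad\theta=K_1(h\Gamma+\Lambda).$$

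By (5), $n^2\Lambda\le4c_0^2k/\beta^2$ and $n\log(2C)\le2c_0\Lambda k/\beta$. Choosing $c_0$ small in terms of $\alpha$ gives

$$h^2k+\Lambda+h\Gamma/\Lambda\le2\sqrt\alpha\,\Delta.\tag{6}$$

Draw $R_1,\dots,R_n$ independently and uniformly from $[n\Delta,2n\Delta]$. Form an $n$-partite graph $\xi$ whose $i$-th part is a Poisson process in $\mathbb R^k$ with intensity $e^{R_i}\mathcal N(0,hI)$. Join vertices in different parts independently with probability $e^{-\Lambda}$.

A *clique on $S\subseteq[n]$* is a tuple $g_S=(g_i)_{i\in S}$ of pairwise adjacent vertices, with $g_i$ in part $i$. It is *full* if $S=[n]$. Write $\bar g_S=\sum_{i\in S}g_i$. Given the $R_i$, the expected number of cliques on $S$ is $e^{R(S)}$, where

$$R(S)=\sum_{i\in S}R_i-\Lambda\binom{|S|}2\ge10\Lambda|S|.\tag{7}$$

Let $X=\bar g_{[n]}+G$, with $g$ a uniform full clique and $G\sim\mathcal N(0,I_k)$. The data law $q_1^\xi$ is that of $\bar X=X/(2\sqrt k)$ projected onto the unit ball. If there is no full clique, take a point mass.

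**What one observation reveals.** In the *planted experiment*, the $g_i\sim\mathcal N(0,hI)$ are independent and $Y=\bar g_{[n]}+G+Z$. The noise $Z$ is an independent MoG with at most $C$ modes, and $c$ denotes its mode. Let $\varphi_j$ be the density of $Z+\mathcal N(0,(1+(n-j)h)I)$, and define the weight

$$W_y(g_S)=e^{-R(S)}\varphi_{|S|}(y-\bar g_S).$$

Breaking ties by a fixed order, let

$$T^*=\arg\max_{T\subseteq[n]}W_y(g_T)e^{-\theta|T|},\qquad S^*=\arg\max_{S\supseteq T^*}W_y(g_S)e^{\theta|S|}.$$

Informally, $y$ firmly identifies the vertices in $T^*$ and does not identify those outside $S^*$. For $S'\supseteq S$, put

$$V_y^S(g_{S'})=W_y(g_{S'})\,\mathbb P(S^*=S\mid Y=y,R,g_{S'}).$$

Call $(g,y)$ *good* if, with $S=S^*$,

- (G1) $|S^*\setminus T^*|<\Lambda$;
- (G2) $V^S_y(g_{S\cup U})\le e^{-3\Lambda|U|}V^S_y(g_S)$ for all $U\subseteq[n]\setminus S$.

The number of modes enters the proof only through the next inequality.

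**Lemma 2.** *Let $w$ be drawn from a mixture $\varphi$ of $C$ Gaussians with covariances $\Sigma_c\succeq I$, and let $c$ be its mode. Put $a_c=\Sigma_c^{-1}(w-\mu_c)$ and $\bar a=-\nabla\log\varphi(w)$. Then $\mathbb E\exp(\|\bar a-a_c\|^2/64)\le C$.*

**Lemma 3.** *In the planted experiment, including the draw of $R$, the pair $(g,Y)$ is good with probability $1-O(e^{-\Lambda})$.*

Condition (G2) lets an accurate field ignore the vertices outside $S^*$. Condition (G1) then implies that the largest clique the sampler has seen grows by fewer than $\Lambda$ vertices per round.

### 4.3 Comparison between Latent Distributions

Fix $\varepsilon<\varepsilon_0$ and a sufficiently large constant $A$. Take $\eta=d^{-A}$ and allow $n_0,B\le d^A$. Say that a method *succeeds* if, for each $q_1\in\mathcal P_{d,k}$, with probability above $\frac12$ it has error at most $\varepsilon$ for all $\eta$-accurate fields. Let $C^*(N)$ be the least number of modes of a successful method with $N$ evaluations.

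**Corollary 1.** *For $\log d\lesssim N\lesssim\sqrt k/\log^{3/2}d$,*

$$\frac kN\ \lesssim\ \log C^*(N)\ \lesssim\ \frac kN\log^2d,$$

*with constants depending only on $\varepsilon$ and $A$.*

This follows from Theorem 2 and from Theorem 1 with $J\asymp N/\log d$.

**Connection with [3].** Theorem 2 covers PFM's $k$-means fit, its eigenvalue floor, both of its mini-batch couplings, and any ODE solver. With polynomially many samples, modes and batch elements, these need $\tilde\Omega(\sqrt k)$ steps in the worst case. This is compatible with gains on particular datasets.

## 5 Conclusion

A MoG latent can remove the polynomial dependence of the NFE on dimension. Below about $\sqrt k$ evaluations, the worst-case price is $\tilde\Theta(k/N)$ nats of mode index for a budget of $N$.

**Limitations and future work.** The results count evaluations of an accurate field. The field of §3 may be expensive to learn, and its sampler is not an ODE solver. The lower bound chooses the field adversarially subject to (2). For $\log C$ well below $\sqrt k$, we do not prove an upper bound matching Theorem 2.

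## Organization of the Appendix

- §A reviews related bounds and credits the techniques used.
- §B proves all results.

## A Review of Prior Art

**Sampling bounds.** With a Gaussian latent, $\tilde O(d)$ evaluations suffice at fixed accuracy [6]. The lower bound of [4] hides the size of a random codebook, and [7, 8] give accuracy-dependent refinements. Kou and Wang [9] prove $\tilde\Omega(d^{1/3})$ rounds for near-isotropic Gaussian mixtures, and $\Omega(d)$ rounds for certain boxes. A cube-root bound for coordinate oracles appears in [10]. The bounds in [4, 7–9] concern Gaussian smoothing and do not treat the number of latent modes.

**Techniques.** Section 3 draws on sampling by hashing [11], the Poisson functional representation [12], precision sampling [13] and Cauchy sketches [14]. Section 4 adds pairwise constraints to a superposition code [15]. The idea that a random code is either averaged out or missed by a query comes from [4]. The proof of (G1) is an isolation argument in the spirit of [16]. Condition (G2) resembles blockwise density [18], and it is used for soft covering [17].

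**Two cited facts.** The Mecke equation [19, Theorem 4.4] states that, for a Poisson process $\xi$ with intensity $\lambda$,

$$\mathbb E\sum_{x_1,\dots,x_m\in\xi\text{ distinct}}f(x,\xi)=\int\mathbb Ef(x,\xi\cup x)\,\lambda^m(dx).$$

Independent marks and edges involving the added points are drawn afresh. By [20, Lemma 2.2], a Haar-random projection $\Pi$ of rank $k'<d$ satisfies $\mathbb P(\|\Pi x\|\le u\|x\|)\le(u\sqrt{ed})^{k'}$ for $x\neq0$.

## B Proofs

### B.1 Proof of Lemma 1

The search does not use the marks, so $U^*\sim\nu$. Let $I_\ell$ be the interval at depth $\ell$, and put $W_\ell=2^\ell|Z(I_\ell)|$. The path to an interval depends on the points inside it only through their sum. Given this path and $W_0,\dots,W_\ell$, the rescaled process on $I_\ell$ is therefore the original process conditioned on $|Z|=W_\ell$. Write $w=W_\ell$ and, by symmetry, take $Z=w$.

The rescaled halves are $w\pm x$, where $x$ has density proportional to

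$$\big[(1+(w+x)^2)(1+(w-x)^2)\big]^{-1}.$$

Shifting $x\in[0,w/2]$ by $w/2$ multiplies this density by at least $4/9$. Thus $|x|\ge w/2$ with probability above $1/4$. Since $W_{\ell+1}=w+|x|$, we get $\mathbb E[W_0/W_L]\le(11/12)^L\le\delta^4$. As $W_0$ is the absolute value of a standard Cauchy variable, $W_L\ge\delta^{-2}$ with probability $1-O(\delta)$.

Now condition on a total $w\ge\delta^{-2}$. Call a configuration *small* if $|Z|$, $\|V\|$ and all jump sizes are at most $\delta w$. By Chebyshev's inequality, an unconditioned configuration is small with probability $1-O(1/(\delta w))=1-O(\delta)$.

A configuration with total $w$ has at most one point whose removal leaves a small configuration. By the Mecke equation, configurations with such a point contribute

$$\mathbb E\Big[\frac{\mathbf 1_{\rm small}}{\pi(w-Z)^2}\Big]\ge\frac{1-O(\delta)}{\pi w^2}$$

to the density of the total at $w$. The entire density is at most $1/(\pi w^2)$. So such a point exists with conditional probability $1-O(\delta)$, and all claims follow. ∎

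### B.2 Proof of Theorem 1

There are polynomially many gadgets, each with at most $Mn+2$ modes. Each stage uses $O(L)$ evaluations. This gives both counts. A sketch has total mass at most $H=M/\delta+1+\log n$, which is polynomial.

In Steps 1–4 we fix a stage $j$ and suppose that $Y\sim f_j$.

**Step 1: the answers are accurate.** The denoiser of $X+x_0$ is the conditional expectation of the denoiser that also knows the gadget. Their mean squared difference is thus at most four times the probability that the nearest offset identifies the wrong gadget.

Averaged over the latent, each untranslated gadget has a polynomial second moment, because its weights and centers are independent. A polynomial spacing therefore makes this probability smaller than any prescribed power of $\delta$, and keeps $\mathbb E\|x_0\|^2$ polynomial. By (1) and (2), $v$ estimates the denoiser with mean squared error at most $6\eta(1+\mathbb E\|x_1-x_0\|^2)$, averaged over $t$.

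Every gadget of stage $j$ contains $\mathcal N(0,\Sigma_j)$ with inverse-polynomial weight in $q_0$. By Markov's inequality and a union bound, all gadget answers at $Y$ are correct to any prescribed power of $\delta$, outside an exceptional event. Its probability, maximized over $v$ and averaged over the latent, is $O(\delta)$. The same holds for the final gadget. The remaining exceptional events do not involve $v$.

**Step 2: reading $a$ and $b$.** Let $w(\kappa)=b(\kappa)-a(\kappa)\bar x$. Then

$$w(\kappa_1)=\operatorname{Cov}(X,\psi(X)\mid Y),\qquad\psi(x)=\exp\big(\delta\langle e,Y-x\rangle-\tfrac12\big).$$

Let $\tau$ be the trace of $\operatorname{Cov}(X\mid Y)$ on block $j$. With probability $1-O(\delta)$, we have $\delta\le\psi\le1/\delta$ on the unit ball, and $\operatorname{Var}(\langle e,X\rangle\mid Y)\ge\delta^2\tau/p^2$. The second bound uses the component of $e$ along a top eigenvector. Since $\psi$ decreases along $e$ with slope at least $\delta^2$ in absolute value, $\|w(\kappa_1)\|\ge\delta^6\tau$. Also $\mathbb E_Ya(\kappa)$ is the mass of $\kappa$, so we may assume $a(\kappa_{I,\pm})\le H/\delta$ throughout the chosen sketch.

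If the sampler takes branch 1, then (4) gives $\tau=O(\delta^4)$. Otherwise $\|w(\kappa_1)\|\ge\delta^{11}/2$. For each $\kappa=\kappa_{I,\pm}$, linearity then shows that one of $\kappa$ and $\kappa+\kappa_1$ has $\|w\|\ge\delta^{11}/4$. Choose the one with larger observed $\|\Delta_1\|$ and apply

$$1+a=\frac{\|\Delta_2\|}{\|\Delta_1\|-\|\Delta_2\|},\qquad b=(1+a)\Delta_1+a\bar x.$$

The denominator equals $\|\Delta_1\|/(2+a)$ and is at least inverse polynomial. The same formulas apply to $\kappa_1$, whose values we subtract if needed. This yields $Z(I)$ and $V(I)$ to accuracy $\upsilon=\delta4^{-L}$.

**Step 3: comparison with the Cauchy process.** Let $f'$ be the density of $U=X+\mathcal N(0,\Sigma_j')$, and put $D(U)=\mathbb E[X\mid U]$. Write $Y=U+z$ with $z\sim\mathcal N(0,\Sigma_j-\Sigma'_j)$. Let $\nu$ be the law of $U$ given $Y$. The posterior density of $z$ relative to its prior is $\rho(z)=f'(Y-z)/f_j(Y)$.

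Comparing the two Gaussian kernels gives $\rho\le\delta^{-4p}\exp(\delta^2(\|Y_{(j)}\|+1)^2/2)$, where $Y_{(j)}$ is block $j$. Hence $\sup\rho\le n$ with probability $1-O(\delta)$. Fix such a $Y$. We ignore the clipping at $\delta/M$, which affects a sketch with probability at most $\delta$.

Mode $i$ of a bucket contributes $\pm\frac2{\pi M}s_i\,(1,D(Y-z_i))$ to $(Z,V)$, where $s_i=\rho(z_i)/(i+o_i)$. The points $(s_i,Y-z_i)$ have intensity at most $s^{-2}ds\,\nu$, with equality on $s\ge1$. Put $T=M^{3/4}$.

- By pairwise independence, the expected number of pairs with both values above $T$ is at most $T^{-2}$. So the points above $T$ are within $O(T^{-2})$ in total variation (TV) of a Poisson process. Summing over buckets costs $O(M^{-1/2})$.
- The sum of the values at most $T$ has variance at most $T$ and mean at most $\sqrt T+1+\log n$. With independent signs, these values contribute second moment $O(T/M)$ to each $Z(I)$ and $V(I)$. So do the corresponding small jumps in Lemma 1.

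For large polynomial $M$, we can thus couple the sketch with the process of Lemma 1. With probability $1-O(\delta)$, all jumps of size at least $2^{-L}$ coincide, and all dyadic sums up to depth $L$ agree within $\upsilon$. These Cauchy sums have densities at most $2^L$. So the probability that some comparison has margin $O(\upsilon)$ is $O(4^L\upsilon)=O(\delta)$, and otherwise the searches agree.

Run the search on the exact sums of the sketch. Let $U^\circ=Y-z_i$ for the mode with the largest contribution to the last interval, provided this contribution is at least $2^{-L}$. Otherwise leave $U^\circ$ undefined. Then $U^\circ=U^*$ with probability $1-O(\delta)$, and $(Y,U^*)$ has the law of $(Y,U)$.

On block $j$, both $U-X$ and $U-D(U)$ have second moment at most $p\delta^6$. Use Lemma 1 in branch 2, and $\tau=O(\delta^4)$ in branch 1. In either case, $\hat x$ is within $O(\delta)$ of $U^\circ$ on block $j$, outside an event of probability $O(\delta)$.

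**Step 4: fixing the latent.** Fix $t$, the basis, and one sketch with centers $z_i$ and weights $\lambda_i$. The density of $U^\circ$ at $u$ is at most

$$\sum_if_j(u+z_i)\,\mathbf 1\Big\{\frac{\lambda_if'(u)}{f_j(u+z_i)}\ge2^{-L}\Big\}\le2^LHf'(u).$$

Its average over $r$ independent sketches therefore has expected $L^1$ distance at most $2^LH/\sqrt r\le\delta$ from its mean. So the law of $U^\circ$ given the latent is within expected TV distance $O(\delta)$ of $f'$.

Off block $j$ we have $U^\circ=Y$. Adding $\mathcal N(0,\sigma^2I)$ turns an error $O(\delta)$ on block $j$ into a TV error $O(\delta/\sigma)$. The updated $Y$ is thus within expected TV distance $O(\sigma)$ of $f_{j+1}$.

**Step 5: the final denoising.** The initial law is within $\delta$ of $f_1$ in TV, so the last $Y$ is within $O(J\sigma)$ of $f_{J+1}$ on average. Let $\Pi$ project onto the first $k'$ coordinates, and put $\varrho=\sqrt\sigma$ and $\varepsilon_1=\sigma^{1/10}$.

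With probability at least $1-\varepsilon_1^2$, any two support points of $X$ at distance at least $\varepsilon_1$ have projections at distance at least $\varrho$. This is trivial if $k'=d$. Otherwise a union bound over pairs in a $\varrho$-net gives failure probability at most

$$(3/\varrho)^{2k}\big(6\varrho\sqrt{ed}/\varepsilon_1\big)^{4k}=(108e\,d\,\sigma^{3/10})^{2k}\le\varepsilon_1^2.$$

On this event, nearest-point decoding from $\Pi Y$ errs by more than $\varepsilon_1$ with probability at most $4d\sigma$. The posterior mean therefore has mean squared error $O(\varepsilon_1^2)$. Altogether,

$$\mathbb E\sup_v\mathcal W_2^2=O(J\sigma+\sigma^{1/5})\le\varepsilon^3.$$

Markov's inequality completes the proof. ∎

### B.3 Proof of Lemma 2

Let $c'$ be a second mode drawn from the posterior given $w$. Since $\bar a=\mathbb E[a_{c'}\mid w]$, Jensen's inequality lets us replace $\bar a$ by $a_{c'}$. If $\phi_c$ are the component densities, then $(c,c',w)$ has density at most $\sqrt{\pi_c\pi_{c'}\phi_c\phi_{c'}}$. As $(\sum_c\sqrt{\pi_c})^2\le C$, it suffices to prove

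$$\int\sqrt{\phi_c\phi_{c'}}\,\exp(\|a_c-a_{c'}\|^2/64)\,dw\le1.\tag{8}$$

Let $A,A'\preceq I$ be the two precision matrices. Put $\bar A=(A+A')/2$ and $E=\frac12\bar A^{-1/2}(A-A')\bar A^{-1/2}$, so that $\|E\|<1$. Choose $\bar\mu$ such that $v:=A(\bar\mu-\mu_c)=-A'(\bar\mu-\mu_{c'})$. Completing the square shows that $\sqrt{\phi_c\phi_{c'}}$ is the density of $\mathcal N(\bar\mu,\bar A^{-1})$ times

$$\det(I-E^2)^{1/4}e^{-v^\top(A^{-1}+A'^{-1})v/4}\le e^{-\|E\|_F^2/4-\|v\|^2/2}.$$

For $w=\bar\mu+\bar A^{-1/2}G$, we have $a_c-a_{c'}=2v+2\bar A^{1/2}EG$. Hence

$$\mathbb E_Ge^{\|a_c-a_{c'}\|^2/64}\le e^{\|v\|^2/8}\det(I-E^2/4)^{-1/2}\le e^{\|v\|^2/8+\|E\|_F^2/4}.$$

Multiplying the two bounds gives (8). ∎

### B.4 Proof of Lemma 3

Let $F(S)=\log\varphi_{|S|}(Y-\bar g_S)$. Define $F_c(S)$ in the same way, using only the true mode. The implied constants in Lemmas 4 and 5 do not depend on $\alpha$ or $K_1$.

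**Lemma 4.** *With probability $1-O(e^{-\Lambda})$, for all $S$ and distinct $i,j\notin S$,*

$$F_c(S\cup\{i,j\})-F_c(S\cup\{i\})-F_c(S\cup\{j\})+F_c(S)\le O(h^2k+\Lambda).$$

*Proof.* Condition on $c$. Let $A\preceq I$ be the precision of $Y-\bar g_S$, which depends only on $|S|$. Put $a=A(Y-\bar g_S-\mu_c)$ and $M_u=(I-uA)^{-1}$. For $U$ disjoint from $S$ and $u=|U|h$,

$$F_c(S\cup U)-F_c(S)=\tfrac12\log\det M_u-\tfrac u2a^\top M_ua+a^\top M_u\bar g_U-\tfrac12\bar g_U^\top AM_u\bar g_U.$$

The matrix $D=M_{2h}-M_h$ satisfies $0\preceq D\preceq2hI$. Dropping nonpositive terms bounds the second difference by

$$h^2k+a^\top D(g_i+g_j)-g_i^\top AM_{2h}g_j.$$

Expand $a=A(Z+G-\mu_c)+\sum_{l\notin S}Ag_l$, where the first term has covariance at most $I$. Gaussian tail bounds and a union bound over $i$, $l\ne i$ and $|S|$ give

$$|g_i^\top AM_{2h}g_l|+|(Z+G-\mu_c)^\top ADg_i|=O(h\sqrt{k\Lambda}),$$
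$$|g_l^\top ADg_i|=O(h^2\sqrt{k\Lambda}),\qquad g_i^\top ADg_i=O(h^2k).$$

Now use $nh\le1$ and $h\sqrt{k\Lambda}\le h^2k+\Lambda$. ∎

**Lemma 5.** *Fix $U$ with $|U|=m\ge1$. Let $S\subseteq U^c$ be a function of $(Y,R,g_{U^c})$, and put $p_T(T')=\mathbb P(S=T\mid Y,R,g_{T'})$. Outside an event of probability $O(2^{-n}e^{-\Lambda}+me^{-2m\Lambda})$:*

*(i) for $U'=U$ and for each singleton $U'\subseteq U$,*
$$|(F-F_c)(S\cup U')-(F-F_c)(S)|\le O(|U'|h\Gamma)+2m\Lambda;$$

*(ii) $\log\big(p_S(S\cup U)/p_S(S)\big)\le O(mh\Gamma)+2m\Lambda$.*

*Proof.* Realize $\bar g_{U'}$ as the endpoint of a Brownian motion $(z_s)_{s\le u}$, where $u=|U'|h$. Let $a_s^0$ be the negative score of $Y-\bar g_{U^c}-z_s$ given $c$. Gaussian conditioning shows that $\tilde z_s=z_s-\int_0^sa^0_r\,dr$ is a Brownian motion in the filtration generated by $(c,Y,R,g_{U^c},z_{\le s})$. In this filtration $S$ is known at time $0$.

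For fixed $T\subseteq U^c$, let $a_s^T$ and $\bar a_s^T$ be the negative scores of $Y-\bar g_T-z_s$, with and without conditioning on $c$. Put

$$e_s^T=\bar a_s^T-a_s^T,\qquad\zeta_s^T=a_s^0-a_s^T,\qquad\mathcal F_s^T=\sigma(Y,R,g_T,z_{\le s}).$$

Given $c$, both $a^0_s$ and $a^T_s$ have cross-covariance $I$ with $Y-\bar g_T-z_s$. So, given $c$ and $\mathcal F_s^T$, the vector $\zeta_s^T$ is centered Gaussian with covariance at most $I$. Lemma 2 gives $\mathbb E\exp(\|e_s^T\|^2/64)\le C$.

(i) By Itô's formula and the heat equation, the difference in (i) equals

$$\int_0^ue_s^S\cdot d\tilde z_s+\int_0^u\Big(\langle e_s^S,\zeta_s^S\rangle-\tfrac12\|e_s^S\|^2\Big)ds.$$

Let $Q_s=\|e_s^S\|^2+|\langle e_s^S,\zeta_s^S\rangle|$. Summing over the possible values of $S$ gives $\mathbb Ee^{Q_s/128}\le2^{n+1}C$. By Jensen's and Markov's inequalities, $\int_0^uQ_s\,ds\le128u\Gamma$ except with probability $2^ne^{-3n-\Lambda}$.

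A continuous local martingale started at zero exceeds half its quadratic variation plus $2m\Lambda$ in absolute value with probability at most $2e^{-2m\Lambda}$. A union bound over the $m+1$ choices of $U'$ proves (i).

(ii) Take $U'=U$. Given $(Y,R,g_T)$, the process $z$ has drift $\bar a^T_s$. Given also $S=T$, it has drift $\bar a_s^T+b_s^T$, where

$$b_s^T=\mathbb E[\zeta_s^T-e_s^T\mid\mathcal F_s^T,S=T].$$

The sub-Gaussian bound gives

$$\big\|\mathbb E[\zeta_s^T\mid\mathcal F^T_s,S=T]\big\|^2\le2\log\frac1{\mathbb P(S=T\mid\mathcal F_s^T)}.$$

The reciprocal probability, evaluated at $T=S$, has mean at most $2^n$. Treating $e^S_s$ by Jensen's inequality and applying Cauchy–Schwarz, we obtain $\mathbb E\exp(\|b_s^S\|^2/256)\le2^nC$.

The vector $(Y,R,g_{U^c})$ depends on $g_U$ and on $z$ only through $\bar g_U=z_u$. By Bayes' rule, the ratio in (ii) is thus the likelihood ratio of the two laws of $z$. By Girsanov's theorem, its logarithm is a local martingale plus half its quadratic variation $\int_0^u\|b_s^S\|^2ds$. Conclude as in (i). ∎

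We now prove Lemma 3. For nonempty $U$, define $T^U,S^U$ like $T^*,S^*$, using only subsets of $U^c$. They are functions of $(Y,g_{U^c},R_{U^c})$. Apply Lemma 5 to both, for every $U$. Since $n\le e^{\Lambda/20}$, the total exceptional probability is $O(e^{-\Lambda})$.

**Proof of (G2).** If $S=S^*$ is disjoint from $U$, then $S^U=S$ and $W_Y(g_{S\cup U})\le e^{-\theta m}W_Y(g_S)$. Therefore

$$\frac{V_Y^S(g_{S\cup U})}{V_Y^S(g_S)}\le e^{-\theta m}\cdot\frac{\mathbb P(S^U=S\mid Y,R,g_{S\cup U})}{\mathbb P(S^U=S\mid Y,R,g_S)}\cdot\frac{\mathbb P(S^U=S\mid Y,R,g_S)}{\mathbb P(S^*=S\mid Y,R,g_S)}.$$

Lemma 5(ii) bounds the first fraction. The second, restricted to $\{S^*\cap U=\emptyset\}$, has mean at most $\sum_S\mathbb P(S^U=S)=1$. So it is at most $e^{2m\Lambda}$ for all $U$, with probability $1-O(e^{-\Lambda})$. This gives (G2) for a large absolute constant $K_1$, which we now fix.

**Proof of (G1).** Suppose $U=S^*\setminus T^*$ has size $m\ge\Lambda$. Then $T^*=T^U=:T$. Let $\psi(S)=\log W_Y(g_S)-\theta|S|$ and $r_i=\psi(T)-\psi(T\cup\{i\})$. Optimality gives $r_i\ge0$ and $\psi(T\cup U)-\psi(T)\ge-2\theta m$. Telescoping Lemma 4 and applying Lemma 5(i), we get

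$$\sum_{i\in U}r_i\le2\theta m+\Lambda\binom m2+O\big(m^2(h^2k+\Lambda)+mh\Gamma\big)\le e^{-3}m^2\Delta.$$

The last step uses $m\ge\Lambda$, (6), and a sufficiently small $\alpha$.

For fixed $U$, each $r_i$ equals $R_i$ plus a quantity that does not depend on $R_U$. Thus $R_U$ must lie in a translate of a simplex, which has probability at most $(e^{-3}m^2/n)^m/m!$. Multiplying by $\binom nm$ gives at most $e^{-m}$. The sum over $m\ge\Lambda$ is $O(e^{-\Lambda})$. ∎

### B.5 Proof of Theorem 2

Let $D=2kn_0BP/\eta$, so that $e^\Lambda\ge D^{20}$. By (5), $k\ge c_0^{-2}$. We write $o(1)$ for quantities that tend to zero with $c_0$, uniformly in all other parameters.

**Step 1: the training set and the coupling.** Give each full clique mass $e^{-R([n])}$, and let $\mathcal Z(\xi)$ be the total mass. It has mean $1$, and by (7) its variance is at most $\mathbb E\sum_{S\ne\emptyset}e^{-R(S)}\le e^{-9\Lambda}$.

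For $m\le2D$, form $\xi^+$ by adding $m$ independent full cliques with Gaussian vertices, drawing their other edges afresh. The new full cliques have expected total mass at most $\mathbb E\sum_{S\ne\emptyset}m^{|S|}e^{-R(S)}\le e^{-9\Lambda}$.

Compare this planted law with the law of a graph together with $m$ uniformly sampled full cliques. By the Mecke equation, the first has density $\mathcal Z^m\mathbf 1\{\text{the cliques are disjoint}\}$ with respect to the second. Their TV distance is therefore at most

$$m\,\mathbb E(\mathcal Z(\xi^+)-1)_+=O(e^{-3\Lambda}).\tag{9}$$

Take $m=n_0$. By (9), we may assume that the data law is $q_1^{\xi^+}$ and that the training set is independent of $(R,\xi)$. The laws $q_1^{\xi^+}$ and $q_1^\xi$ have expected TV distance $O(e^{-4\Lambda})$. Given the method's choices, $(R,\xi)$ has its original distribution.

Let $\omega_\xi$ be the expectation in (3) for the data law $q_1^\xi$. Let $\omega_0$ be the same expectation when $X\sim\mathcal N(0,(1+\alpha)I)$. The mean of $(\omega_\xi-\omega_0)^2$ under $q_0\otimes q_1^\xi$ is an expectation, over $2B-1$ data samples, of a function bounded by $B^2$. This expectation vanishes for independent Gaussian samples. By (9), its average over $\xi$ is $O(B^2e^{-3\Lambda})$.

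Let $\mathsf Q$ be the measure on $(x_0,\bar X)$ that uses the clique masses $e^{-R([n])}$ in $\xi$ and the weight $\omega_0\mathbf 1\{\|\bar X\|\le1\}$. The preceding bounds and a Gaussian tail bound show that the true coupling is within expected TV distance $O(e^{-\Lambda})$ of $\mathsf Q$.

**Step 2: the field.** Set $v_t=0$ for $t=0$ and for $t>1-\eta/2$. This contributes at most $\frac\eta2\mathbb E\|x_1-x_0\|^2$ to (2).

For other $t$, the first $k$ coordinates of $2\sqrt k\,x_t/t$ have the form $Y=X+Z$, and the remaining coordinates depend only on $x_0$. A *slice* specifies $t$ and these remaining coordinates. Under $q_0$, conditionally on a slice, $Z$ is a MoG with at most $C$ modes. Fix such a version for every slice. The definitions of §4.2 then apply slice by slice, and all bounds below are uniform over slices.

Let $\mathcal H(y\mid g)\in\mathbb R^{1+k}$ be the density of

$$\mathbb E\big[(1,\bar X)\,\omega_0\,\mathbf 1\{\|\bar X\|\le1\};\ Y\in dy\mid g\big].$$

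Its scalar and vector parts satisfy $\|\mathcal H^1\|\le\mathcal H^0\le B\varphi_n(y-\bar g_{[n]})$. The denoiser of $\mathsf Q$ is $H^1/H^0$, where $H=\sum_{g\text{ full}}e^{-R([n])}\mathcal H(\cdot\mid g)$.

For a clique $\gamma$ on $S$, average over independent Gaussian completions to define

$$H_\gamma(y)=e^{-R(S)}\,\mathbb E\big[\mathcal H(y\mid g)\,\mathbf 1\{(g,y)\text{ good},\ S^*=S\}\mid g_S=\gamma\big].$$

Let $M=\lceil D^3\rceil$. Attach independent standard exponential marks $E_{\gamma,1},\dots,E_{\gamma,M}$ to every tuple of vertices. The $j$-th *winner* at $y$ is the clique that minimizes $E_{\gamma,j}/H^0_\gamma(y)$ among those with $H_\gamma^0(y)>0$. Let $\hat m(y)$ be the average of $H^1_\gamma/H^0_\gamma$ over the $M$ winners, or $0$ if there are none. Finally, set $v_t(x)=(\hat m-x)/(1-t)$.

**Step 3: accuracy.** Fix $R$ and $y$, and plant a clique $\gamma$ on $S$. Consider the sum

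$$\sum_{g\supseteq\gamma\text{ full}}e^{-R([n])}\,\mathcal H(y\mid g)\,\mathbf 1\{(g,y)\text{ good},\ S^*=S\}.$$

Its mean is $H_\gamma(y)$. In its second moment, pairs of cliques that share only $\gamma$ contribute $\|H_\gamma(y)\|^2$. Pairs that share exactly $S\cup U$, with $U\ne\emptyset$, contribute at most

$$4B^2e^{-R(S)}\,\mathbb E\big[\varphi_n(y-\bar g_{[n]})\,\mathbf 1\{\text{good},S^*=S\}\,V_y^S(g_{S\cup U})\mid g_S=\gamma\big]\le4B^2e^{-3\Lambda|U|}V^S_y(\gamma)^2,$$

by (G2). The standard deviation is thus $O(Be^{-\Lambda})V_y^S(\gamma)$. Moreover,

$$\mathbb E\sum_S\sum_{\gamma\text{ on }S}\int V^S_y(\gamma)\,dy=\sum_S\mathbb P(S^*=S)=1.$$

Lemma 3 controls the pairs $(g,y)$ that are not good. So $\hat H=\sum_\gamma H_\gamma$ satisfies $\mathbb E\int\|H-\hat H\|\,dy=O(Be^{-\Lambda})$.

Over the marks, $\hat m$ has mean $\hat H^1/\hat H^0$ (read as $0$ if $\hat H^0=0$) and variance at most $1/M$. Also,

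$$H^0\,\big\|\hat H^1/\hat H^0-H^1/H^0\big\|\le2\|H-\hat H\|.$$

Hence the expected excess denoising risk under $\mathsf Q$ is $O(B/M)$. All predictors lie in the unit ball, so Step 1 transfers this bound to the true coupling. Integrating against $(1-t)^{-2}$ gives $O(B/(M\eta))=o(1)\,\eta$. Thus $v$ is $\eta$-accurate with probability $1-o(1)$.

**Step 4: progress per round.** Fix the sampler's coins, and list the winners $\gamma_1,\gamma_2,\dots$ in order. There are at most $Q=NPM\le D^4$ of them. By construction,

(∗) *deleting vertices or edges that belong to none of $\gamma_1,\dots,\gamma_j$ leaves the run unchanged up to that point.*

Call an edge *accidental* if, for some $j$, it joins two vertices of $\gamma_1\cup\dots\cup\gamma_j$ but belongs to none of these cliques. Fix $j$, the vertices, and a pair of them. By (∗), this pair is an accidental edge with probability at most $e^{-\Lambda}/(1-e^{-\Lambda})$ times the probability that both vertices lie in the union. Summing over pairs and over $j$, an accidental edge exists with probability at most $2e^{-\Lambda}n^2Q^3=o(1)$.

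Suppose there is none. Then every clique inside $\gamma_1\cup\dots\cup\gamma_j$ lies inside a single one of these winners. Indeed, if it has a vertex that first appears in $\gamma_j$, all its edges at that vertex belong to $\gamma_j$. Otherwise use induction on $j$.

Call a clique $\gamma$ *dominant at $y$* if $W_y(\gamma)\ge e^{\theta m}W_y(\gamma')$ whenever $\gamma'\subset\gamma$ has $m$ fewer vertices. By (G1) and the definition of $T^*$, each winner consists of a dominant clique and fewer than $\Lambda$ further vertices.

Consider a query $y$, and let $\mathcal K$ be the set of vertices in the winners of earlier rounds. Suppose a dominant clique $\gamma$ is nonempty and larger than each of those winners. Then $\gamma'=\gamma\cap\mathcal K$ lies in an earlier winner, or is empty. If $m=|\gamma\setminus\mathcal K|$, then $m\ge1$, and $\gamma'$ omits fewer than $m$ vertices of that winner. There are thus at most $(Q+1)(n+1)^{2m}$ choices for $\gamma'$ and the parts of the new vertices.

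By (∗), deleting the new vertices changes neither $y$ nor the earlier winners. The Mecke equation therefore bounds their expected count by treating them and their edges as fresh. The expected total weight of fresh extensions of $\gamma'$ to specified parts equals $W_y(\gamma')$. So the expected number of dominant extensions is at most $e^{-\theta m}$. The total probability is at most

$$NP(Q+1)\sum_{m\ge1}(n+1)^{2m}e^{-\theta m}=o(1).$$

Consequently, with probability $1-o(1)$, the largest winner grows by fewer than $\Lambda$ vertices per round. At the end, every clique among the winners' vertices has size at most $N\Lambda\le\beta n$.

**Step 5: the output is far from the data.** Project the output onto the unit ball of $\mathbb R^k$, which cannot increase its distance to the data law. Multiply by $2\sqrt k$ and call the result $x$. Define

$$\mathcal T(x)=\max_{g\text{ a full clique of }\xi}\langle x,\bar g_{[n]}\rangle.$$

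The expected number of tuples with at most one vertex per part is at most $2^ne^{2\beta k}\le e^{3\beta k}$. Two first-moment bounds follow, each holding with probability $1-o(1)$.

- Every tuple satisfies $\|\bar g_S\|\le2\sqrt{|S|hk}$, since each fails with probability at most $e^{-k/2}$.
- Every tuple avoiding the winners satisfies $\langle x,\bar g_S\rangle\le6\sqrt{\alpha\beta}\,k$. By (∗) and the Mecke equation we may treat it as independent of $x$, and it then fails with probability at most $e^{-4.5\beta k}$.

Split a full clique into its vertices in winners and its other vertices. By Step 4,

$$\mathcal T(x)\le4\sqrt{\alpha\beta}\,k+6\sqrt{\alpha\beta}\,k\le\alpha k/4.$$

In contrast, a rescaled data point satisfies $\mathcal T\ge\alpha k/2$ with probability $1-o(1)$, by its correlation with its own clique and Step 1. The function $\mathcal T$ is $2\sqrt{\alpha k}$-Lipschitz. At the original scale, the two level sets are therefore at distance at least $\sqrt\alpha/16$.

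By Markov's inequality, with probability $1-o(1)$ over the graph, the training set, the method's choices and the marks, the field is accurate and each law gives mass at least $0.9$ to its level set. Then $\mathcal W_2\ge\sqrt\alpha/32=:\varepsilon_0$. Using (9) and averaging over the graph yields one data distribution for which such a field exists with probability at least $\frac12$. ∎
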